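# Long edges in locally optimal random Euclidean matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge3$, $p>1$ and $k\ge2$. We study matchings between two independent samples of $n$ uniform points in $[0,1]^d$ whose $p$-cost cannot be lowered by exchanging at most $k$ partners. With high probability, some of these matchings have cost of order $n$, against $n^{1-p/d}$ for the optimum. Among those with cost at most a large constant times $n^{1-p/d}$, the longest edge that occurs has exact order $n^{-p/(d(p+d))}$. The maximal-edge exponent of D'Achille, Mattesini and Trevisan, and the threshold $p=d^2/2$ in their gradient estimate, are therefore sharp for this class of local minimisers. The proof shows that every sufficiently weak vortex in the middle of the cube is followed by a locally optimal matching.

## 1. Introduction and overview

Let $\mathbf X=(X_i)_{i=1}^n$ and $\mathbf Y=(Y_i)_{i=1}^n$ be independent clouds of i.i.d. uniform points in $[0,1]^d$, called red and blue. Throughout, $d\ge3$, $p>1$ and $k\ge2$ are fixed. For a permutation $\sigma$ put
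$$\mathcal C_q(\sigma)=\sum_i|X_i-Y_{\sigma(i)}|^q,\qquad L(\sigma)=\max_i|X_i-Y_{\sigma(i)}|.$$
We compare two notions of optimality.

- A matching is *optimal* if it minimises $\mathcal C_p$. Its cost is then of order $n^{1-p/d}$.
- A matching is *$k$-stable* if no reassignment of at most $k$ partners lowers $\mathcal C_p$. For $k=2$ this is the 2-opt condition.

D'Achille, Mattesini and Trevisan [5] proved that the optimal cost concentrates for $p<d^2/2$. Their geometric input is the bound
$$L(\sigma)\le n^{-\frac{p}{d(p+d)}+o(1)}.\tag{1.1}$$
Its proof uses only 2-stability, the size of the cost, and the even spread of the points. The bound is far above the spacing $n^{-1/d}$. One may therefore hope to improve it by using longer exchanges or finer properties of the random clouds. We show that, for exchanges of bounded length, the exponent cannot be improved.

### 1.1. Main results and proof strategy (informal)

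Let $t$ lie between a large multiple of $n^{1-p/d}$ and $n$. Theorem 2.1 states that, with high probability,
$$\max\{L(\sigma):\sigma\text{ is $k$-stable},\ \mathcal C_p(\sigma)\le t\}\asymp(t/n)^{1/(p+d)}.$$
It also gives the order of the largest $q$-cost in this class, for every $q\ge p$. The smallest $t$ gives the exponent in (1.1). For $t=n$ we obtain a $k$-stable matching that costs as much, up to a constant, as a random permutation.

The extremal matchings follow vortices (Theorem 2.2). Their construction has two parts.

**(A) Deterministic tool: a cost that local moves cannot distinguish from the $p$-cost.** Subtract from $|y-x|^p$ its tangent plane at a displacement $a$, and multiply by a weight $w>0$. This does not change which exchanges are improving. If $a$ and $w$ vary slowly in space, only nearly tied exchanges can change sign, so we freeze both parameters on each cluster of near ties. We take $a$ to be the displacement of the vortex. A minimax choice of $w$ and a regularity estimate then keep every edge of a minimiser close to the vortex.

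**(B) Probabilistic input: steering around defects.** Large random clouds contain large holes and large clusters of near ties, where (A) cannot handle a twist of fixed strength. We deform the vortex, scale by scale, so that it is a translation near each such defect. This avoids logarithmic losses.

### 1.2. The $p\to q$ transfer principle and the threshold $d^2/2$

Take maxima over the $k$-stable matchings of cost at most $C_*n^{1-p/d}$, with $C_*$ as in Theorem 2.1. That theorem gives, with high probability,
$$\frac{\max\mathcal C_q}{n^{1-q/d}}\asymp n^{\frac{q-p}{p+d}}\quad(q\ge p),\qquad\quad \frac{\max\mathcal C_{2p-2}}{(n^{1-p/d})^2}\asymp n^{\frac{2p-d^2}{d(p+d)}}\quad(p\ge2).$$
By the first relation, the analogue of [5, Conjecture 1.1] for local minimisers fails for every $q>p$. In the second, $\mathcal C_{2p-2}$ is the squared gradient that enters the Poincaré inequality in [5], up to a constant factor. It is negligible on the whole class exactly when $p<d^2/2$.

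This does not contradict the conjecture itself, which concerns optimal matchings. It shows that a proof must use more than $k$-stability and the order of the cost.

### 1.3. Related literature and context

For optimal matchings on the torus and $p\ge2$, Goldman, Koch and Trevisan [9] proved the transfer conjecture up to logarithmic factors and deduced concentration. Their argument uses global optimality.

It is classical that a planar rotation by an angle at most $\pi/k$ is $k$-cyclically monotone [2]. For $p=2$ this gives bad local minima when one cloud is a rotated copy of the other. For independent clouds, rounding a rotation to a matching creates improving exchanges at the microscopic scale. The difficulty is to remove all of them without unwinding the rotation.

Pairwise exchanges underlie practical transport algorithms [10, 11]. We know of no earlier lower bound of the present kind for their terminal states on independent samples. By contrast, every 2-opt travelling salesperson tour in the cube has Euclidean length $O(n^{1-1/d})$ [4].

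Several tools are borrowed. The midpoint exchange is that of [5, Lemma 2.3]. Lemma 3.2 follows the harmonic approximation strategy of [8], with the shifted costs used in [9]. We prove it by a dual argument, because we need it for approximate potentials and all $p>1$. We also use the bisection scheme of [1], a rectangle argument for sublevel sets as in [3], and a hierarchy of sparse defects in the style of [7].

### 1.4. Extensions and open problems

We do not treat $p=1$, $d=2$, growing $k$, or bipartite tours. We do not show that the long edges can occur at cost $1+o(1)$ times the optimum. Our results concern extremal local minima, and leave open which ones are reached by local search from a random start.

**Organization.** Section 2 states the theorems and reduces the first to the second. Sections 3 and 4 carry out (A) and (B). Appendix A proves the regularity estimate.

## 2. Long edges in stable matchings

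Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,p,k$ unless indicated otherwise. An event has *overwhelming probability* if its complement has probability $O_\beta(n^{-\beta})$ for every $\beta>0$. Let $\mathcal S_k(t)$ be the set of $k$-stable matchings with $\mathcal C_p\le t$.

**Theorem 2.1 (Sharp edge and moment bounds).** *Let $d\ge3$, $p>1$, $k\ge2$. There is $C_*\ge1$ such that, with overwhelming probability, for all $t\in[C_*n^{1-p/d},n]$ and $q\ge p$, the set $\mathcal S_k(t)$ is nonempty and*
$$\max_{\mathcal S_k(t)}L\asymp\Big(\frac tn\Big)^{\frac1{p+d}},\qquad \max_{\mathcal S_k(t)}\mathcal C_q\asymp_q n\Big(\frac tn\Big)^{\frac{q+d}{p+d}}.$$

Put $Jv=(-v_2,v_1,0,\dots,0)$. By a *vortex* we mean a field $J\nabla\Phi$ with $\Phi$ compactly supported.

**Theorem 2.2 (Stable matchings follow weak vortices).** *Let $d\ge3$, $p>1$, $k\ge2$. There are $\theta>0$ and $C<\infty$ such that, for each $\varepsilon\in(0,1/d)$, the following holds with overwhelming probability. For every $\Phi\in C^2(\mathbb R^d)$ supported in $[\frac14,\frac34]^d$ with $\|D^2\Phi\|_\infty\le\theta$, there is a $k$-stable matching all of whose edges $(x,y)$ satisfy*
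$$\big|y-x-J\nabla\Phi(\tfrac{x+y}2)\big|\le n^{\varepsilon-1/d}.\tag{2.1}$$
*Its edges with $\operatorname{dist}(x,\operatorname{supp}\Phi)>n^{\varepsilon-1/d}$ have total $p$-cost at most $Cn^{1-p/d}$.*

### 2.1. Proof of Theorem 2.1

Let $\varepsilon=1/(2p+2d)$, $s_0=n^{\varepsilon-1/d}$ and $\lambda=(t/n)^{1/(p+d)}$, so that $n^\varepsilon s_0\le\lambda\le1$. Apply Chernoff's bound on a grid whose mesh is a small multiple of $s_0$. With overwhelming probability, every ball centred in the cube with radius $s\in[s_0,\sqrt d]$ contains $\asymp ns^d$ red points.

*Upper bounds.* This is the argument of [5]. Choose $\kappa>0$ with $2(\frac12+2\kappa)^p<1$. Let $\sigma\in\mathcal S_k(t)$ and $L=L(\sigma)$. An edge starting within $\kappa L$ of the midpoint of the longest edge is longer than $\kappa L$, since otherwise exchanging the two partners lowers the cost. So either $\kappa L<s_0$ or $nL^{d+p}\lesssim t$. In both cases $L\lesssim\lambda$, and $\mathcal C_q\le tL^{q-p}\lesssim_q n\lambda^{q+d}$.

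*Lower bounds.* Fix a smooth $\Phi_0$ supported in $B(0,\frac14)$ with $\|D^2\Phi_0\|_\infty\le\theta$ and $J\nabla\Phi_0\not\equiv0$. Let $o$ be the centre of the cube and $s=c\lambda$. Apply Theorem 2.2 to $\Phi=s^2\Phi_0((\cdot-o)/s)$.

For large $n$, all edges have length $\lesssim s$, and $\lesssim ns^d$ of them start in $B(o,2s)$. The cost is thus at most $Cns^{d+p}+Cn^{1-p/d}$. This is at most $t$ when $c$ is small and $C_*$ is large.

For some $c_1>0$ there is a ball $B(z,2c_1s)$ on which $|J\nabla\Phi|\ge2c_1s$. By (2.1), for large $n$ no edge starting in $B(z,c_1s)$ is shorter than $c_1s$. There are $\gtrsim ns^d$ such edges, which gives both lower bounds. ∎

## 3. Stable matchings near a prescribed map

From now on we rescale the cube to $Q=[0,\ell]^d$ with $\ell=n^{1/d}$. Set
$$h(v)=|v|^p,\quad\alpha=\min(1,p-1),\quad b=d+p+3,\quad A=(8p+16)(b+4)(2dk+2)/\alpha.$$
A *cycle* is a list $(x_i,y_i)_{i=1}^l$, with $2\le l\le k$, of distinct red points and distinct blue points. With $y_{l+1}=y_1$, put
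$$\Delta=\sum_i\big[h(y_{i+1}-x_i)-h(y_i-x_i)\big].$$
A matching is $k$-stable if and only if $\Delta\ge0$ for every cycle of its edges. A cycle is a *$t$-tie* if $|\Delta|\le t(1+|y_1-x_1|)^{p-2}$. Cycles are *disjoint* if they share no point.

**Proposition 3.1.** *The following holds for all sufficiently large $M_0$. Let $X,Y\subset Q$ have $n$ points each. Let $T$ be a $C^1$ diffeomorphism of $Q$, and write $\bar x=Tx$ and $a(z)=z-T^{-1}z$. Let $M:Q\to[M_0,\ell/100]$ be $1$-Lipschitz and put $r=M^{1/A}$. Assume:*

- **(H1)** *$|\nabla a|\le1/M$ on $Q$, and $a=0$ within distance $\ell/8$ of $\partial Q$.*
- **(H2)** *$Q$ has Borel partitions $(U_x)_{x\in X}$ and $(V_y)_{y\in Y}$ into cells of volume $1$, with $U_x\subset B(\bar x,r(\bar x))$ and $V_y\subset B(y,r(y))$.*
- **(H3)** *For no $z\in Q$ are there $r(z)$ or more disjoint $2M(z)^{-\alpha/2}$-ties with all $\bar x_i,y_i$ in $B(z,r(z)^{b+3})$.*

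*Then there is a $k$-stable matching all of whose edges satisfy $|y-\bar x|\le r(\bar x)^b$.*

Implicit constants below do not depend on $M_0$, and $o(1)$ refers to $M_0\to\infty$. We repeatedly use that $M$ and $r$ change by a factor $1+o(1)$ over distances $O(M/r)$.

### 3.1. Shifted costs and local edge control

For $a,e\in\mathbb R^d$ and $t\ge0$, let $h_a(e)=h(a+e)-h(a)-\nabla h(a)\cdot e$ and
$$g_a(e)=(1+|a|)^{2-p}h_a(e),\qquad\gamma_a(t)=(1+|a|)^{2-p}(|a|+t)^{p-2}t^2.$$
Affine terms cancel along a cycle. Hence, for every $a$,
$$(1+|a|)^{2-p}\Delta=\sum_i\big[g_a(y_{i+1}-x_i-a)-g_a(y_i-x_i-a)\big].\tag{3.1}$$
Since $D^2h(v)\asymp|v|^{p-2}I$, the following standard bounds hold uniformly in $a$:
$$g_a(e)\asymp\gamma_a(|e|),\qquad|\nabla g_a(e)|\lesssim\frac{\gamma_a(|e|)}{|e|},\qquad g_a(e)-2g_a(e/2)\gtrsim\gamma_a(|e|),\tag{3.2}$$
$$\gamma_a(1)=1,\qquad\lambda^{1+\alpha}\gamma_a(t)\le\gamma_a(\lambda t)\le\lambda^{p+1}\gamma_a(t)\quad(\lambda\ge1).\tag{3.3}$$
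Moreover,
$$|g_{a'}(e')-g_a(e)|\lesssim\lambda^\alpha(1+g_a(e))\qquad\text{if }|a-a'|+|e-e'|\le\lambda\le1.\tag{3.4}$$
This follows from (3.2), (3.3), the bound $|\nabla h(a)-\nabla h(a')|\lesssim(1+|a|)^{p-2}\lambda^\alpha$, and the identity
$$h_{a'}(e+a-a')=h_a(e)+h_{a'}(a-a')+(\nabla h(a)-\nabla h(a'))\cdot e.$$

The next lemma is proved in Appendix A. In it, $B_s=B(0,s)$ and $e=y-x$.

**Lemma 3.2 (Edge control from approximate potentials).** *For $\delta\in(0,1)$ and $K\ge1$ there are $\eta>0$ and $C<\infty$, depending only on $d,p,\delta,K$, with the following property. Let $a\in\mathbb R^d$ and $1\le\rho\le H$. Put $g=g_a$, $\gamma=\gamma_a$ and $\bar\gamma(e)=\gamma(|e|+\rho)$. Let $\mu$ be a measure on $\mathbb R^d\times\mathbb R^d$ with Lebesgue marginals, concentrated on a set $\Sigma$. Let $\phi,\psi$ be bounded Borel functions. Suppose that each $(x,y)\in\Sigma$ with an endpoint in $B_{2H}$ satisfies*

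- **(K1)** *$|e|\le H$ and $\psi(y)-\phi(x)\ge g(e)-\eta\bar\gamma(e)$;*
- **(K2)** *if $|e|\le H/2$ and $|v|\le\rho$, then $\psi(y+v)-\psi(y)\le K\rho\,\bar\gamma(e)/(|e|+\rho)$.*

*Suppose also that*

- **(K3)** *$\psi(y)-\phi(x)\le g(e)+\eta\bar\gamma(e)$ for all $x,y\in B_{4H}$ with $|e|\le0.9H$;*
- **(K4)** *$\int_{\{x\in B_{2H}\}}\bar\gamma(e)\,d\mu\le KH^d\gamma(\rho)$.*

*Then $|e|\le C\rho H^\delta$ for every $(x,y)\in\Sigma$ with $x\in B_\rho$.*

### 3.2. Proof of Proposition 3.1

*Step 1: clusters.* Call a cycle *local* if all $\bar x_i,y_i$ lie in $B(\bar x_1,r(\bar x_1)^{b+1})$. Call it *critical* if it is local and an $M(\bar x_1)^{-\alpha/2}$-tie. Join two red points when they belong to a common critical cycle, and call the components *clusters*.

We claim that $T$ maps the cluster of $x$ into $B(\bar x,r^{b+3})$, where $r=r(\bar x)$. Otherwise, for each $j=1,\dots,\lceil r\rceil$, some critical cycle has points $\bar x_i$ both inside and outside $B(\bar x,10jr^{b+1})$. Each of these cycles is a $2M(\bar x)^{-\alpha/2}$-tie, and its points $\bar x_i,y_i$ form a set of diameter at most $3r^{b+1}$. The cycles are therefore disjoint, contradicting (H3).

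Choose a representative in each cluster. Let $\hat x$ be the image under $T$ of the representative of $x$, and set
$$a_x=a(\hat x),\qquad G(x,y)=g_{a_x}(y-x-a_x).$$
Since $x+a(\bar x)=\bar x$, (H1) gives $y-x-a_x=y-\bar x+O(r^{b+3}/M)$, with $r$ and $M$ evaluated at $\bar x$.

*Step 2: weights.* Call $(x,y)$ *allowed* if $|y-\bar x|\le M(\bar x)/r(\bar x)$. Let $\mathcal P$ be the polytope of doubly stochastic matrices supported on allowed pairs. It contains $\pi^0_{xy}=|U_x\cap V_y|$, on whose support $|y-\bar x|\le3r(\bar x)$ and $G\lesssim r(\bar x)^{p+1}$.

For $z\in TX$ define
$$w_z(z')=\frac{M(z)^2\,r(z)^{-p-1}}{(M(z)+|z'-z|)^{d+2}},\qquad\mathcal E_z(\pi)=\sum_{x,y}w_z(\hat x)G(x,y)\pi_{xy}.$$
From $M(z')\le M(z)+|z'-z|$ we get
$$|\nabla\log w_z|\le\frac{d+2}M,\qquad r(z')^{p+1}\le r(z)^{p+1}\Big(1+\frac{|z'-z|}{M(z)}\Big).$$
Comparing each term with an integral over $U_x$ gives $\mathcal E_z(\pi^0)\lesssim\int_Qw_z\,r^{p+1}\lesssim1$.

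The minimax theorem now gives $\pi\in\mathcal P$ and a probability vector $(\lambda_z)$ such that $\pi$ minimises $\sum_z\lambda_z\mathcal E_z$ on $\mathcal P$, and
$$\mathcal E_z(\pi)\lesssim1\quad\text{for all }z\in TX.\tag{3.5}$$
Put $w=\sum_z\lambda_zw_z$, so that $|\nabla\log w|\le(d+2)/M$. Linear programming duality gives $\phi$ on $X$ and $\psi$ on $Y$ with
$$\psi(y)-\phi(x)\le w(\hat x)G(x,y)\ \text{ on allowed pairs, with equality if }\pi_{xy}>0.\tag{3.6}$$

*Step 3: the support of $\pi$ follows $T$.* Let $\pi_{x_0y_0}>0$ and $z=\bar x_0$, and evaluate $M,r$ at $z$. We apply Lemma 3.2 centred at $z$, with
$$a=a(z),\qquad H=1.05\,M/r,\qquad\rho=r^{d+p+1},\qquad\delta=1/A.$$
Divide $w,\phi,\psi$ by $w(z)$, and extend $\phi,\psi$ to be constant on the cells. Let $\mu$ have density $\pi_{xy}$ on $U_x\times V_y$, and let $\Sigma$ be the set where this density is positive.

If $\bar x,y\in B(z,5H)$, then $w(\hat x)=1+O(1/r)$ and $|a_x-a(z)|=O(1/r)$. For $x'\in U_x$ and $y'\in V_y$, the vector $e=y'-x'$ is within $3r=o(\rho)$ of $y-\bar x$. So (3.2)–(3.4) give
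$$w(\hat x)G(x,y)=g(e)+o(1)\bar\gamma(e).\tag{3.7}$$

We first check the hypotheses for points of $Q$.

- Near $z$, the threshold for allowed pairs is $(1+o(1))M/r$. Thus (K1) and (K3) follow from (3.6) and (3.7).
- For (K2), let $\pi_{xy}>0$, $|e|\le H/2$ and $y'+v\in V_{y''}$. Then $|y''-y|\le2\rho$ and $(x,y'')$ is allowed. Hence $\psi(y'')-\psi(y)\le w(\hat x)(G(x,y'')-G(x,y))$, and the gradient bound in (3.2) applies.
- For (K4), (3.5) gives $\sum_{\bar x\in B(z,5H)}\sum_yG(x,y)\pi_{xy}\lesssim M^dr^{p+1}\le H^d\gamma(\rho)$. Also $\bar\gamma(e)\lesssim G(x,y)+\gamma(\rho)$ by (3.7).

Now extend $\mu,\Sigma,\phi,\psi$ to the whole space by repeated reflection in the faces of $Q$. If $B(z,5H)\subset Q$, this does not affect the hypotheses. Otherwise $a(z)=0$, so $g$ and $\bar\gamma$ are increasing functions of $|e|$. The folding map onto $Q$ fixes $z$, is $1$-Lipschitz, and is an isometry on each reflected cube. Therefore (K1)–(K3) persist, and (K4) loses at most a factor $2^d$.

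The constant $K$ is independent of $M_0$. For large $M_0$ the lemma applies and gives
$$|y_0-\bar x_0|\le Cr^{d+p+2}\le r^b.$$

*Step 4: stability.* By Birkhoff's theorem, the support of $\pi$ contains a perfect matching. Take a cycle of its edges, labelled so that $r=r(\bar x_1)$ is the largest of the $r(\bar x_i)$. Put $M=M(\bar x_1)$ and $v_i=y_i-x_i$, and let $s$ be the diameter of $\{y_i\}$. By Step 3, $|v_i-a(\bar x_i)|\le r^b$.

Suppose that $s\ge r^{b+1}/2$. Then $|v_i-v_1|=o(1)s$ by (H1), while $|y_{i+1}-y_i|\ge s/k$ for some $i$. With $a=v_1$, the right side of (3.1) is at least $(c-o(1))\gamma_{v_1}(s)$. So $\Delta>0$.

If $s<r^{b+1}/2$, the cycle is local and the pairs $(x_i,y_{i+1})$ are allowed. By (3.6),
$$\sum_iw(\hat x_i)\big[G(x_i,y_{i+1})-G(x_i,y_i)\big]\ge0.\tag{3.8}$$
If the cycle is critical, all $\hat x_i$ coincide, and (3.1) turns (3.8) into $\Delta\ge0$.

If it is not critical, we use
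$$\big|w(\hat x_i)/w(\hat x_1)-1\big|+|a_{x_i}-a_{x_1}|\lesssim r^{b+3}/M.$$
Each value of $G$ in (3.8) is $\lesssim r^{(b+1)(p+1)}$. Also $(1+|a_{x_1}|)^{p-2}\lesssim r^{bp}(1+|v_1|)^{p-2}$. So (3.1), (3.4) and (3.8) give
$$(1+|v_1|)^{2-p}\Delta\ge-Cr^{(b+3)(2p+2)}M^{-\alpha}\ge-M^{-\alpha/2},$$
by the choice of $A$. The cycle is not an $M^{-\alpha/2}$-tie, so $\Delta>0$. ∎

## 4. Vortices on random clouds

We now construct $T$ and $M$. The constant $M_0$ is large in terms of $d,p,k$ only. Until the end of the proof of Lemma 4.2, $X$ and $Y$ are independent Poisson processes of unit intensity in $Q$.

### 4.1. Defects

*Dyadic boxes* are obtained from $Q$ by successive halving, cycling through the coordinate directions. A box $D$ containing $N_D$ points of a cloud is *balanced* for that cloud if $\big|N_D-|D|\big|\le|D|^{3/5}$.

Let $S\ge M_0/2$ range over powers of two, and put $r_S=S^{1/A}$. Let $\zeta=(z,z')$ range over pairs of points of $\mathbb Z^d$ within distance $\sqrt d$ of $Q$. On pairs we use the norm $\|\zeta\|=\max(|z|,|z'|)$. Call $\zeta$ an *$S$-defect* if one of the following holds.

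- **(D1)** Some dyadic box of diameter in $[r_S^{1/2},S]$ meets $B(z,d)$ and is unbalanced for $X$, or meets $B(z',d)$ and is unbalanced for $Y$.
- **(D2)** There are at least $r_S$ disjoint $2S^{-\alpha/2}$-ties with red points in $B(z,r_S^{b+4})$ and blue points in $B(z',r_S^{b+4})$.

This event depends only on $X\cap B(z,2S)$ and $Y\cap B(z',2S)$.

**Lemma 4.1.** *Each $\zeta$ is an $S$-defect with probability at most $\exp(-S^c)$.*

*Proof.* For (D1), apply Chernoff's bound to the $O(\log S)$ boxes involved.

For (D2), put $R=r_S^{b+4}$, $t=2S^{-\alpha/2}$ and $N=(1+|z'-z|)^{p-2}$. We bound the Lebesgue measure of the set of ties. Fix all coordinates except the first coordinates $s,s'$ of $x_1,y_1$. The values of $(s,s')$ that give a tie form a subset $F$ of a square of side $2R$. On $F$ we have $|\Delta|\lesssim tR^pN$.

Only one term of $\Delta$ involves both $s$ and $s'$. For almost every choice of the other coordinates,
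$$\partial_s\partial_{s'}\Delta=\partial_{11}h(y_1-x_1)\gtrsim|y_1-x_1|^{p-2}.$$
Take an axis-parallel rectangle in the square with both sides at least $\lambda$, where $\lambda\le1$. On at least half of it $|s-s'|\ge\lambda/4$, and there the right side is $\gtrsim\lambda^pR^{-p}N$. So the alternating sum of $\Delta$ over the corners is $\gtrsim\lambda^{p+2}R^{-p}N$.

With $\lambda=C(tR^{2p})^{1/(p+2)}\le1$, no such rectangle has all its corners in $F$. Two applications of Cauchy–Schwarz give
$$|F|^4\le(2R)^4\,\big|\{(s_1,s_2,s_1',s_2'):\text{all }(s_i,s_j')\in F\}\big|\lesssim R^7\lambda.$$
Integrating over the other coordinates, the expected number of ties is $\lesssim R^{2dk+1}t^{1/(4p+8)}\lesssim1/R$, hence at most $1$. By the multivariate Mecke formula, $m$ disjoint ties exist with probability at most $1/m!$. Take $m=\lceil r_S\rceil$. ∎

Let $L_j=M_0^{(3/2)^j}$ and $\mathcal Z_0=\varnothing$. Put $\zeta\in\mathcal Z_{j+1}$ if either

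- $\zeta$ is an $S$-defect with $L_j<6S\le L_{j+1}$; or
- $\zeta\in\mathcal Z_j$, and there is $\zeta'\in\mathcal Z_j$ such that both components of $\zeta-\zeta'$ have length in $(4L_j,L_{j+1}]$.

Fix $\varepsilon\in(0,1/d)$ and let $j_*$ be the first index with $L_{j_*}>n^{\varepsilon/2}$. We assume from now on that $n$ is large, so that $L_{j_*}\le n^{3\varepsilon/4}$.

**Lemma 4.2.** *The event $\mathcal G=\{\mathcal Z_j=\varnothing\text{ for all }j\ge j_*\}$ has overwhelming probability, both for Poisson clouds and for two samples of $n$ uniform points.*

*Proof.* By induction, the event $\{(z,z')\in\mathcal Z_j\}$ depends only on $X\cap B(z,2L_j)$ and $Y\cap B(z',2L_j)$. The two events in the second alternative are therefore independent. So $q_j=\max_\zeta\mathbb P(\zeta\in\mathcal Z_j)$ satisfies
$$q_{j+1}\le(3L_{j+1})^{2d}q_j^2+\exp(-L_j^{c}).$$
For large $M_0$, induction gives $q_j\le L_j^{-6d-6-j}$. There are $O(n^2)$ pairs $\zeta$, and $j_*\to\infty$. A union bound proves the Poisson case. Conditioning both clouds to have $n$ points multiplies probabilities by at most $Cn$. ∎

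### 4.2. Flattening the vortex

Call $\Phi\in C_c^2(\mathbb R^d)$ *tame* if $\|D^2\Phi\|_\infty\le1/(2M_0)$. For such $\Phi$ set
$$P_\pm(m)=m\pm\tfrac12J\nabla\Phi(m),\qquad\Gamma_\Phi(m)=(P_-(m),P_+(m)).$$
The maps $P_\pm$ are diffeomorphisms that change distances by a factor in $[\frac34,\frac54]$. For a symmetric matrix $E$,
$$\det(I+JE)=\det(I-EJ)=\det(I-JE).$$
Hence $P_+\circ P_-^{-1}$ preserves volume. This is the classical midpoint generating function.

Every tame $\Phi$ has the following separation property: if $16L_j<|m'-m|\le L_{j+1}/2$, then
$$\operatorname{dist}(\Gamma_\Phi(m),\mathcal Z_j\setminus\mathcal Z_{j+1})\le2L_j\ \Longrightarrow\ \operatorname{dist}(\Gamma_\Phi(m'),\mathcal Z_j)>2L_j.\tag{4.1}$$
Otherwise we would obtain $\zeta\in\mathcal Z_j\setminus\mathcal Z_{j+1}$ and $\zeta'\in\mathcal Z_j$ with both components of $\zeta-\zeta'$ of length in $(4L_j,L_{j+1}]$. This contradicts the definition of $\mathcal Z_{j+1}$.

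**Lemma 4.3.** *Put $\theta=1/(4M_0)$. On $\mathcal G$, for each $\Phi\in C_c^2$ with $\|D^2\Phi\|_\infty\le\theta$ there is a tame $\tilde\Phi$ such that:*

1. *$\|\nabla\tilde\Phi-\nabla\Phi\|_\infty\lesssim n^{3\varepsilon/4}$, and $\operatorname{supp}\tilde\Phi$ lies within $Cn^{3\varepsilon/4}$ of $\operatorname{supp}\Phi$;*
2. *$D^2\tilde\Phi(m)=0$ whenever $\operatorname{dist}(\Gamma_{\tilde\Phi}(m),\mathcal Z_i)\le L_i$ for some $i$.*

*Proof.* Starting from $\Phi_{j_*}=\Phi$, we construct tame functions $\Phi_j$, for decreasing $j$, such that
$$D^2\Phi_j(m)\ne0\ \Longrightarrow\ \operatorname{dist}(\Gamma_{\Phi_j}(m),\mathcal Z_i)>L_i+L_j\quad\text{for all }i\ge j.\tag{4.2}$$
On $\mathcal G$ this holds for $j=j_*$. Given $\Phi_{j+1}$, let
$$W=\{m:\ D^2\Phi_{j+1}(m)\neq0,\ \operatorname{dist}(\Gamma_{\Phi_{j+1}}(m),\mathcal Z_j)\le2L_j\}.$$
By (4.2) at level $j+1$, each $m\in W$ satisfies the hypothesis of (4.1). Choose a maximal $W'\subset W$ with mutual distances greater than $16L_j$. By (4.1), these distances exceed $L_{j+1}/2$.

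Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $m\in W'$, let $\Lambda_m$ be the affine function tangent to $\Phi_{j+1}$ at $m$. On $B(m,L_{j+1}/4)$ define
$$\Phi_j=\Lambda_m+\chi\,(\Phi_{j+1}-\Lambda_m),\qquad\chi(x)=\vartheta\Big(\frac{\log(|x-m|/(16L_j))}{\log(L_{j+1}/(64L_j))}\Big).$$
Outside these disjoint balls let $\Phi_j=\Phi_{j+1}$.

Since $|x-m||\nabla\chi|+|x-m|^2|D^2\chi|\lesssim1/\log L_j$, we have
$$\|D^2\Phi_j\|_\infty\le(1+C/\log L_j)\|D^2\Phi_{j+1}\|_\infty.$$
For large $M_0$ the product of all these factors is at most $2$, so $\Phi_j$ is tame. The gradient changes by $O(L_{j+1})$, and the support grows by at most $L_{j+1}/4$.

To check (4.2), let $D^2\Phi_j(m')\ne0$. If $m'$ is outside the closed balls, then $m'\notin W$ and nothing has changed near $m'$, so (4.2) holds. Otherwise $16L_j<|m'-m|\le L_{j+1}/4$ for some $m\in W'$, and $\Gamma_{\Phi_j}(m)=\Gamma_{\Phi_{j+1}}(m)$. The case $i=j$ follows from (4.1) for $\Phi_j$. For $i>j$, the distance exceeds $L_i+L_{j+1}-\frac5{16}L_{j+1}\ge L_i+L_j$.

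The function obtained at $j=0$ is the required $\tilde\Phi$. ∎

### 4.3. Proof of Theorem 2.2

Work on $\mathcal G$. Replace $\Phi$ by $\ell^2\Phi(\cdot/\ell)$, which has the same Hessian bound. Take $\tilde\Phi$ from Lemma 4.3, with its maps $P_\pm$ and $\Gamma$. Then $T=P_+\circ P_-^{-1}$ is a volume-preserving diffeomorphism of $Q$, and $T,T^{-1}$ are $2$-Lipschitz. For $z=P_+(m)$ we have $a(z)=J\nabla\tilde\Phi(m)$ and $(T^{-1}z,z)=\Gamma(m)$. Define
$$M(z)=\max\Big\{M_0,\ \max_{(S,\zeta):\ \zeta\text{ is an }S\text{-defect}}\big(3S-\tfrac12\|(T^{-1}z,z)-\zeta\|\big)\Big\}.$$
This function is $1$-Lipschitz, and $M\le n^{\varepsilon/2}\le\ell/100$ on $\mathcal G$. By its definition,
$$\text{a lattice pair nearest to }(T^{-1}z,z)\text{ is not an $S$-defect for any }S\ge M(z)/2.\tag{4.3}$$

*(H1).* Everywhere $|\nabla a|\le2\|D^2\tilde\Phi\|_\infty\le1/M_0$. If $M(z)>M_0$, then $\Gamma(m)$ is within $6S$ of an $S$-defect. That defect belongs to some $\mathcal Z_i$ with $6S\le L_i$, so $\nabla a(z)=0$ by Lemma 4.3(2). Near $\partial Q$ we have $a=0$ by Lemma 4.3(1).

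*(H2).* For each cloud, associate to every occupied dyadic box $D$ a box $D^*$ of volume $N_D$, as in [1]. Start with $Q^*=Q$. When $D$ is halved, cut $D^*$ in the same direction, in proportion to the numbers of points in the two halves. Once the points are separated, each has a cell of volume $1$. The cell of a point lies in $D^*$ for every $D$ containing that point.

Consider a red point $x$ and put $z=\bar x$, or a blue point $y$ and put $z=y$. By (4.3) and (D1), every dyadic box containing the point and having diameter $s\ge r(z)^{1/2}$ is balanced. Along this chain of boxes the cutting proportions are $\frac12+O(s^{-6/5})$, because $d\ge3$.

Summing a geometric series, the sides of $D^*$ are $1+O(s^{-6/5})$ times those of $D$. The offset between the lower corners of $D$ and $D^*$ thus changes by $O(s^{-1/5})$ at each step, and stays bounded. So the cell lies within $Cr(z)^{1/2}$ of its point. Let $V_y$ be the cell of $y$, and let $U_x$ be the image under $T$ of the cell of $x$.

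*(H3).* Take $S\in[M(z)/2,M(z)]$. A violation of (H3) at $z$ would give (D2) at the lattice pair in (4.3), since $2r(z)^{b+3}+\sqrt d\le r_S^{b+4}$.

Proposition 3.1 now gives a $k$-stable matching with $|y-\bar x|\le r(\bar x)^b\le n^{\varepsilon/2}$. We have $\bar x-x=J\nabla\tilde\Phi(\frac{x+\bar x}2)$. Together with Lemma 4.3(1), this proves (2.1) after scaling back.

Finally, $\bar x=x$ when $\operatorname{dist}(x,\operatorname{supp}\Phi)>n^\varepsilon$. The edges at these points have total cost at most
$$\sum_xr(\bar x)^{bp}\le\sum_xM(\bar x)\le2\int_QM.$$
For $j<j_*$ let $W_j=\{m\in Q:\operatorname{dist}(\Gamma(m),\mathcal Z_j\setminus\mathcal Z_{j+1})\le2L_j\}$. By (4.1), $W_j$ meets each cube of diameter $L_{j+1}/2$ in a set of diameter at most $16L_j$. Hence $|W_j|\lesssim n(L_j/L_{j+1})^d=nL_j^{-d/2}$.

If $M(z)>M_0$, the maximising $S$-defect belongs to $\mathcal Z_j\setminus\mathcal Z_{j+1}$ for some $j<j_*$ with $6S\le L_j$. Then $M(z)\le L_j$ and $z\in P_+(W_j)$. Since $d\ge3$,
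$$\int_QM\le M_0n+Cn\sum_jL_j^{1-d/2}\le(M_0+C)n.$$
Scaling back gives the cost bound. ∎

## Appendix A. Proof of Lemma 3.2

In this appendix constants may depend on $K$, and "pair" means an element of $\Sigma$. Put
$$E(s)=s^{-d}\int_{\{x\in B_s\}}\bar\gamma(e)\,d\mu,$$
so that $E(s)\gtrsim\gamma(\rho)$. Stars denote Legendre transforms. By (3.2) and (3.3),
$$g^*(\xi)\asymp\gamma^*(|\xi|),\qquad\gamma^*(2t)\lesssim\gamma^*(t),\qquad\gamma^*(\gamma(t)/t)\le\gamma(t).$$

### A.1. Two preliminary estimates

Let $p'=p/(p-1)$ and $\mathsf V(\xi)=|\xi|^{(p'-2)/2}\xi$. We use the following decay estimate [6, Theorem 6.4]. If $u$ is $p'$-harmonic in a ball $B$ and $\lambda\in(0,1)$, then the mean-square oscillation of $\mathsf V(\nabla u)$ on $\lambda B$ is at most $C\lambda^c$ times that on $B$. Summing over dyadic scales gives, for every constant vector $\mathsf V_0$,
$$\sup_{\frac12B}|\mathsf V(\nabla u)-\mathsf V_0|^2\lesssim|B|^{-1}\int_B|\mathsf V(\nabla u)-\mathsf V_0|^2.$$

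With $\nu=(1+|a|)^{2-p}$ and $\xi_0=\nabla h(a)$, we have
$$g^*(\nu\xi)=\nu\big[h^*(\xi_0+\xi)-h^*(\xi_0)-a\cdot\xi\big]\asymp\nu|\mathsf V(\xi_0+\xi)-\mathsf V(\xi_0)|^2.$$
Suppose that $f$ minimises $\int_Bg^*(\nabla f)$ for its boundary values. Then $f/\nu+\xi_0\cdot x$ is $p'$-harmonic. Therefore, uniformly in $a$,
$$\sup_{\frac12B}g^*(\nabla f)\lesssim|B|^{-1}\int_Bg^*(\nabla f).\tag{A.1}$$

Next, for small $\eta$, any pair with an endpoint in $B_s$ and length $L\le s\le H$ satisfies
$$L^d\gamma(L)\lesssim s^dE(2s).\tag{A.2}$$
This is clear if $L\le\rho$. Otherwise, suppose that a pair of length at most $\kappa_0L$ starts within $\kappa_0L$ of its midpoint. Apply (K1) to the two pairs and (K3) after exchanging their partners. This gives
$$g(e)\le2g(e/2)+C(\kappa_0+\eta)\gamma(L),$$
which contradicts (3.2) when $\kappa_0$ and $\eta$ are small. So all pairs starting in that ball are longer than $\kappa_0L$. The ball lies in $B_{2s}$, and (A.2) follows.

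### A.2. One step down in scale

**Lemma A.1.** *There is $C_0\ge1$ such that, for each $\tau\in(0,\frac1{100})$ and all sufficiently small $\eta$ depending on $\tau$, the following holds. If $\rho/\eta\le s\le H/4$ and all pairs with an endpoint in $B_s$ have length at most $\eta s$, then $E(\tau s)\le C_0E(s)$.*

*Proof.* Write $E=E(s)$, and note that $E\lesssim\gamma(\eta s)$. We shall choose $\kappa\le\frac1{100}$ and then $\eta\le\kappa$.

*Smoothing.* Let $|v|\le\rho$. By (K2), $\gamma^*\big((\psi(y+v)-\psi(y))_+/\rho\big)\lesssim\bar\gamma(e)$ for pairs with $y\in B_{0.9s}$. Integrate against $\mu$, and use $-v$ to handle the negative part. Splitting a longer translation into $\lceil2\kappa s/\rho\rceil$ equal steps, Jensen's inequality gives
$$\int_{B_{3s/4}}\gamma^*\Big(\frac{|\psi(y+v)-\psi(y)|}{\kappa s}\Big)dy\lesssim s^dE\qquad(|v|\le2\kappa s).\tag{A.3}$$
Let $\omega$ be a standard even mollifier supported in $B_{\kappa s}$, and put $\Psi=\omega*\psi$. The derivatives of $\omega$ have mean zero. So (A.3) and Jensen's inequality give
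$$\int_{B_{3s/4}}g^*(\nabla\Psi)\lesssim s^dE,\qquad\sup_{B_{0.7s}}\big[g^*(\nabla\Psi)+\gamma^*(s|D^2\Psi|)\big]\le C_\kappa E.\tag{A.4}$$
Let $f$ minimise $\int_{B_{s/4}}g^*(\nabla f)$ among Sobolev functions equal to $\Psi$ outside $B_{s/4}$, and put $F=\omega*f$. Then $\int_{B_{3s/4}}g^*(\nabla f)\lesssim s^dE$. By (A.1) and Jensen's inequality,
$$\sup_{B_{s/10}}g^*(\nabla F)\lesssim E,\qquad\sup_{B_{0.7s}}\gamma^*(s|D^2F|)\le C_\kappa E.\tag{A.5}$$

*A pointwise inequality.* For $z\in B_{s/2}$ choose $v$ with $g^*(\nabla\Psi(z))=\nabla\Psi(z)\cdot v-g(v)$. Young's inequality gives $g(v)\le g^*(2\nabla\Psi(z))\le C_\kappa E$. Hence $|v|\le C_\kappa\eta s\le s/10$. Mollifying (K3),
$$\Psi(z+v)-\omega*\phi(z)\le g(v)+C_\kappa\eta E.$$
By (A.4) and Young's inequality, $|v|^2\sup_{B_{0.7s}}|D^2\Psi|\le C_\kappa\eta E$. Taylor's formula therefore yields
$$\omega*(\psi-\phi)\le-g^*(\nabla\Psi)+C_\kappa\eta E\quad\text{on }B_{s/2}.\tag{A.6}$$

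*Localised duality.* Take a cutoff $0\le\chi_0\le1$ supported in $B_{s/2}$, equal to $1$ on $B_{0.4s}$, with $|\nabla\chi_0|\lesssim1/s$. Put $\chi=\omega*\chi_0$. Since both marginals of $\mu$ are Lebesgue,
$$\int\chi(x)(\psi(y)-\phi(x))\,d\mu=I_1+I_2+I_3,$$
where
$$I_1=\int\chi(\psi-\phi),\qquad I_2=\int\chi(x)(F(y)-F(x))\,d\mu,\qquad I_3=\int(\chi(x)-\chi(y))(\psi-F)(y)\,d\mu.$$

By (A.6), $I_1\le-\int\chi_0\,g^*(\nabla\Psi)+C_\kappa\eta s^dE$. We have $\omega*\chi=1$ on $B_{s/4}$ and $|\omega*\chi-\chi_0|\lesssim\kappa$. Jensen's inequality and the minimality of $f$ thus give
$$\int\chi\, g^*(\nabla F)\le\int(\omega*\chi)g^*(\nabla f)\le\int(\omega*\chi)g^*(\nabla\Psi)\le\int\chi_0\,g^*(\nabla\Psi)+C\kappa s^dE.$$

By Taylor's formula, $|e|\le\eta s$, Young's inequality and (A.5),
$$I_2\le\int\chi(x)\nabla F(x)\cdot e\,d\mu+C_\kappa\eta s^dE.$$

Pairs contributing to $I_3$ have both endpoints in $B_{0.52s}\setminus B_{0.38s}$, where $F=\omega*\omega*\psi$. For these pairs the integrand is at most
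$$C\kappa\,|e|\,\frac{|\psi-F|(y)}{\kappa s}\le C\kappa\Big[\gamma(|e|)+\gamma^*\Big(\frac{|\psi-F|(y)}{\kappa s}\Big)\Big].$$
So $I_3\lesssim\kappa s^dE$ by (A.3) and Jensen's inequality.

Combining these bounds with (K1),
$$\int\chi(x)\big[g(e)+g^*(\nabla F(x))-\nabla F(x)\cdot e\big]d\mu\le(C\kappa+C_\kappa\eta)s^dE.$$
The bracket is nonnegative, and it is at least $\frac12g(e)-\frac12g^*(2\nabla F(x))$. Restricting to $x\in B_{\tau s}$ and using (A.5), we obtain
$$E(\tau s)\le CE+\tau^{-d}(C\kappa+C_\kappa\eta)E,$$
with $C$ independent of $\tau$ and $\kappa$. Choose $\kappa$ and then $\eta$ so that the second term is at most $E$. ∎

### A.3. Iteration

Choose $\tau\in(0,\frac1{100})$ with $C_0\le\tau^{-\delta}$, and then $\eta$ small enough for (A.2) and Lemma A.1. Constants may now depend on $\delta$. Put $s_i=2H\tau^i$ and $s_*=C_1\rho H^\delta$, with $C_1\ge1/\eta$ large. We show that, whenever $i\ge1$ and $s_i\ge s_*$:

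- (a) $E(s_i)\le K\tau^{-d}C_0^i\gamma(\rho)$;
- (b) pairs with an endpoint in $B_{s_i}$ have length at most $\eta s_i$.

By (K4), (a) holds for $i=0,1$. For $i\ge2$, it follows from Lemma A.1 and both statements at level $i-1$.

For (b), a pair with an endpoint in $B_{s_i}$ has length $L\le s_{i-1}/2$, by (K1) if $i=1$ and by induction otherwise. Since $C_0^i\le(2H/s_i)^\delta\le2H^\delta$, (A.2) and (a) at level $i-1$ give
$$L^d\gamma(L)\le Cs_i^dH^\delta\gamma(\rho).$$
If $L>\eta s_i$, then (3.3) forces $s_i\le C'\rho H^\delta$. This is false when $C_1>C'$, so (b) holds.

The last index with $s_i\ge s_*$ satisfies $\rho\le s_i<s_*/\tau$, and (b) at that index proves Lemma 3.2. If there is no such index $i\ge1$, then $H\le s_*/\tau$ and (K1) suffices. ∎
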